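# Slowly decreasing tolerances can trap the manifold inexact augmented Lagrangian method at any coupled saddle point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The manifold inexact augmented Lagrangian method of Deng and Peng has KKT cluster points for every sequence of subproblem tolerances decreasing to zero. We ask whether saddle points can be excluded for almost all initial points. We consider $\ell_1$-regularized problems on a compact submanifold, with a large penalty $\rho$, a small initial tolerance, and subproblems solved by gradient steps of size $c/\rho$. A saddle point is called coupled if it is nondegenerate, its reduced Hessian is indefinite with simple spectrum, and a coupling condition with the active constraints holds.

We prove that every coupled saddle point attracts an open set of primal–dual initial points under a nearly geometric tolerance sequence tailored to it. The tolerance ratios must be close to one and below the parameter of the penalty test. Conversely, suppose that every subproblem receives a certain minimum number of steps and that the ratios lie in a compact subinterval of $(0,2^{-1/\nu})$. Then the constant-penalty runs that stay near a nondegenerate saddle point of index $\nu$ start from a null set. For almost every one-component sparse PCA problem, with step size $1/\rho$, we determine exactly which saddle points can trap the method locally at a constant penalty.

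**Keywords:** augmented Lagrangian method; Riemannian manifold constraint; strict saddle point; stopping criterion; quantized feedback.

## 1. Introduction

Sparsity and manifold constraints occur together in sparse principal component analysis (SPCA) and in the compressed modes problem. Augmented Lagrangian methods suit these models because they lead to smooth subproblems on the manifold. The models are nonconvex, so it matters which stationary points such a method can reach.

We study the problem

$$
\min_{X\in\mathcal M}\;F(X):=f(X)+\mu\|\mathcal AX\|_1, \tag{1.1}
$$

where $\mathcal M$ is a compact smooth submanifold of a Euclidean space $\mathbb E$, $f$ is smooth, $\mu>0$, and $\mathcal A:\mathbb E\to\mathbb R^m$ is a nonzero linear map.

Deng & Peng (2023) proposed a manifold inexact augmented Lagrangian method (MIALM) for a class of problems containing (1.1). It stops the $k$th subproblem when the gradient norm falls below $\epsilon_k$. Their Theorem 5.4 states that all cluster points are KKT points whenever $\epsilon_k\downarrow0$.

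For gradient descent, and for primal–dual methods with one gradient step per multiplier update, such a conclusion can be improved: strict saddle points are avoided from almost every initial point. We show that the MIALM admits no such improvement under the same hypotheses, even on generic problems. Throughout, the penalty $\rho$ is large, $\epsilon_0$ is small, and the subproblems are solved by Riemannian gradient steps of size $c/\rho$. Our results are the following.

(1) **Attraction (Theorem 4.2).** Every coupled saddle point (Definition 3.2) attracts an open set of primal–dual initial points under a suitable tolerance sequence. The ratios $\epsilon_{k+1}/\epsilon_k$ can be placed in any subinterval of $(\theta_*,\tau)$. Here $\theta_*<1$ depends on the saddle point, and the parameter $\tau$ of the penalty test must exceed it. The index of the saddle point is unrestricted.

(2) **Local avoidance (Theorem 4.3).** Suppose that each subproblem receives a certain minimum number of steps and that the ratios lie in a compact subinterval of $(0,2^{-1/\nu})$. Then the constant-penalty runs that stay near a nondegenerate saddle point of index $\nu$ start from a null set. Smaller ratios give the same conclusion when the penalty may increase.

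(3) **Classification (Corollary 6.2).** Consider almost any one-component SPCA problem, with step size $1/\rho$ and at least one step per subproblem. A saddle point can trap the method locally at a constant penalty if and only if it has a zero entry and its reduced Hessian has a positive eigenvalue.

Both theorems rest on one observation. The stopping test decides whether a multiplier update comes one gradient step earlier or later, and this decision is one bit of feedback about the state. Frequent bits can stabilize a saddle point, whereas infrequent bits cannot.

*Notations:* Unmarked norms are Euclidean or spectral. Adjoints are written as transposes. We write $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, $\mathcal A_J$ for the rows of $\mathcal A$ indexed by $J$, and $\operatorname{clip}$ for the projection onto $[-\mu,\mu]^m$. A smooth retraction $\mathcal R$ is fixed.

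*Organization:* Section 2 reviews earlier work and Section 3 contains preliminaries. Section 4 states the method and the main results, which are proved in Section 5. Section 6 treats SPCA and Section 7 concludes.

## 2. Related works

### 2.1 *Augmented Lagrangian methods on manifolds*

Deng *et al.* (2025) and Xu *et al.* (2024) proved $O(\epsilon^{-3})$ oracle bounds for variants of the MIALM with gradient subproblem solvers. Lin *et al.* (2026) proved convergence of fixed-penalty ADMM under a subtransversality condition, and gave nonconvergence examples without it. These results concern first-order stationarity. Second-order guarantees for augmented Lagrangian methods are available when the subproblem solver uses negative curvature (Andreani *et al.*, 2010).

### 2.2 *Avoidance of saddle points*

Lee *et al.* (2019) proved almost-sure avoidance of strict saddle points for many first-order methods. Hong *et al.* (2018) did so for a method with one gradient step on the augmented Lagrangian per multiplier update, with random primal and dual initial points. Li *et al.* (2026) treated Bregman ADMM, and Davis & Drusvyatskiy (2022) treated proximal methods at active strict saddle points. These arguments apply a stable manifold theorem to a fixed map. Muşat & Boumal (2025) handled a line search by modifying it so that the step size eventually stabilizes.

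Attraction to a strict saddle point is known for particular constructed problems. In the projected gradient example of Nouiehed *et al.* (2018), strict complementarity fails. The example of Davis & Drusvyatskiy (2022) is not twice differentiable at the saddle point. In Remark 6 of Muşat & Boumal (2025), one special step size collapses an open set to a point. In Theorem 4.2 the problem is given and the saddle point is nondegenerate; only the parameters of the method are chosen. We know of no earlier result of this kind.

We borrow two ideas from control theory. The first is stabilization by relay feedback, together with the approximation of a bounded control by rapidly alternating signs (Utkin, 1992). The second is the counting argument behind data-rate theorems (Delchamps, 1990; Nair & Evans, 2004; Tatikonda & Mitter, 2004). The versions needed here are proved below.

## 3. Preliminaries

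A point $X^*\in\mathcal M$ is a KKT point of (1.1) with multiplier $Z^*$ if

$$
-Z^*\in\mu\,\partial\|\cdot\|_1(\mathcal AX^*),\qquad \operatorname{grad}\ell(X^*)=0,\qquad \ell(X):=f(X)-\langle Z^*,\mathcal AX\rangle .
$$

Let $J=\{j:(\mathcal AX^*)_j=0\}$, $\mathcal T=T_{X^*}\mathcal M$, $E=\mathcal A_J|_{\mathcal T}$ and $Q=\operatorname{Hess}\ell(X^*)$. Choose an isometry $V$ from $\mathbb R^d$ onto $\ker E$ that diagonalizes the *reduced Hessian*:

$$
R:=V^TQV=\operatorname{diag}(r_1,\dots,r_d),\qquad r_1\ge\dots\ge r_d .
$$

**Definition 3.1** The KKT point is *nondegenerate* if $E$ is onto, $|Z_j^*|<\mu$ for $j\in J$, and $R$ is nonsingular. Its *index* $\nu$ is the number of negative $r_i$. It is a *saddle point* if $\nu\ge1$.

Near $X^*$ we have $F=\ell$ on $\{X\in\mathcal M:\mathcal A_JX=0\}$. Hence $F$ decreases quadratically along a curve through any nondegenerate saddle point.

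At a nondegenerate point define

$$
B^T=(EE^T)^{-1}EQV,\qquad S=BB^T,\qquad\text{so that}\qquad QV=E^TB^T+VR. \tag{3.1}
$$

**Definition 3.2** A nondegenerate saddle point is *coupled* if $r_1>0$, the $r_i$ are distinct, and $S_{i1}\ne0$ for $i=1,\dots,d$.

The next lemma describes the feedback law that the stopping test will implement.

**Lemma 3.3** Let $\Lambda=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$, $d\ge2$, have distinct nonnegative entries. There are $v\in\mathbb R^d$, $L>0$ and a compact neighborhood $\mathcal K$ of $0$ such that

$$
e^{L\Lambda}(x-\beta v)\in\operatorname{int}\mathcal K\quad\text{whenever}\quad x\in\mathcal K,\quad \beta=\pm1,\quad \beta\,\mathbf 1^Tx\ge-\tfrac18 . \tag{3.2}
$$

The inclusion persists under sufficiently small changes of $L$ and $v$ and sufficiently small additive errors.

*Proof.* Define $v$ by the partial fraction expansion

$$
\sum_i\frac{v_i}{s-\gamma_i}=\frac{(s+1)^{d-1}}{\prod_i(s-\gamma_i)} .
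$$

Then $\mathbf 1^Tv=1$ and all $v_i\neq0$. Let $\Pi=I-v\mathbf 1^T$, and let $\Lambda_0$ be the restriction of $\Pi\Lambda$ to $\mathbf 1^\perp$.

Suppose that $\Lambda_0x=sx$ with $x\ne0$, allowing complex values. Then $(\Lambda-sI)x$ is a multiple of $v$. The multiple is nonzero, since no eigenvector of $\Lambda$ lies in $\mathbf 1^\perp$. Thus $s$ is none of the $\gamma_i$, and $\mathbf 1^Tx=0$ gives $s=-1$. Consequently $\mathbf 1^\perp$ has a norm $\|\cdot\|_*$ in which $\|I+L\Lambda_0\|_*\le1-L/2$ for small $L$.

Put $K=3\|\Pi\Lambda v\|_*+1$ and $\mathcal K=\{x:|\mathbf 1^Tx|\le\frac32,\ \|\Pi x\|_*\le K\}$. For $x,\beta$ as in (3.2), the vector $x'=x-\beta v$ satisfies $|\mathbf 1^Tx'|\le\frac98$ and $\Pi x'=\Pi x$. Therefore

$$
|\mathbf 1^Te^{L\Lambda}x'|\le\tfrac98+O(L),\qquad
\|\Pi e^{L\Lambda}x'\|_*\le(1-\tfrac L2)K+\tfrac98L\|\Pi\Lambda v\|_*+O(L^2).
$$

This gives (3.2) for small $L$. The last assertion follows by compactness. □

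## 4. The MIALM near a saddle point

### 4.1 *The method and the main results*

The subproblem of the MIALM minimizes over $\mathcal M$ the function

$$
\psi_{Z,\rho}(X)=f(X)+\min_Y\Big\{\mu\|Y\|_1-\langle Z,\mathcal AX-Y\rangle+\frac\rho2\|\mathcal AX-Y\|^2\Big\}.
$$

Its gradient is $\nabla f(X)+\mathcal A^T\operatorname{clip}(\rho\mathcal AX-Z)$.

**Algorithm 1** (MIALM with a gradient subproblem solver). Choose $X^0\in\mathcal M$, $Z^0\in\mathbb R^m$, $\rho_0>1$, $\sigma>1$, $\tau\in(0,1)$, $\epsilon_k\downarrow0$, $0<c\le\|\mathcal A\|^{-2}$ and an integer $N_0\ge0$. For $k=0,1,\dots$:

1. Starting at $X^k$, repeat $X\leftarrow\mathcal R_X\big(-\frac c{\rho_k}\operatorname{grad}\psi_{Z^k,\rho_k}(X)\big)$. Let $X^{k+1}$ be the first iterate, after at least $N_0$ steps, with $\|\operatorname{grad}\psi_{Z^k,\rho_k}\|\le\epsilon_k$.
2. Let $Y^{k+1}$ be the minimizing $Y$ at $X^{k+1}$, and set $Z^{k+1}=Z^k-\rho_k(\mathcal AX^{k+1}-Y^{k+1})$.
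3. Set $\rho_{k+1}=\rho_k$ if $k=0$ or $\|\mathcal AX^{k+1}-Y^{k+1}\|_\infty\le\tau\|\mathcal AX^k-Y^k\|_\infty$. Otherwise set $\rho_{k+1}=\sigma\rho_k$.

This is Algorithm 1 of Deng & Peng (2023), with the $Y$-update of their equation (4.9) and a safeguard box containing $[-\mu,\mu]^m$. That safeguard is inactive because $Z^{k+1}=-\operatorname{clip}(\rho_k\mathcal AX^{k+1}-Z^k)$. The penalty test is skipped at $k=0$, where $Y^0$ is undefined.

Their theorem allows any solver that meets the tolerance. Ours does so for large $\rho_0$. Indeed, $\nabla\psi$ is bounded uniformly in $Z$ and $\rho$ and has Lipschitz constant $\rho\|\mathcal A\|^2+O(1)$, so each step decreases $\psi$ by at least $\frac c{4\rho}\|\operatorname{grad}\psi\|^2$.

**Definition 4.1** A run is *$\eta$-local* if

$$
\|X-X^*\|+\|Z^k-Z^*\|+\rho_k\|\mathcal A_JX\|\le\eta
$$

for every $k$ and every iterate $X$ of the $k$th subproblem. Let $\mathcal S_\eta\subset\mathcal M\times\mathbb R^m$ be the set of initial pairs of $\eta$-local runs. Let $\mathcal S^0_\eta$ be the subset for which the penalty never increases.

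We consider tolerances that satisfy

$$
\theta_-\le\epsilon_{k+1}/\epsilon_k\le\theta_+\qquad(k\ge0). \tag{4.1}
$$

**Theorem 4.2** Let $X^*$ be a coupled saddle point. There is $\theta_*\in(0,1)$, depending only on $R$ and $S$, with the following property.

Fix $\theta_*\le\theta_-<\theta_+\le\tau<1$ and any admissible $\sigma,c,N_0$. For every sufficiently large $\rho_0$ there is a periodic sequence of ratios $\epsilon_{k+1}/\epsilon_k$ satisfying (4.1) such that, for every $\eta>0$ and all sufficiently small $\epsilon_0$, the set $\mathcal S_\eta^0$ contains a nonempty open set. On the runs from this open set,

$$
\|X^k-X^*\|+\|Z^k-Z^*\|=O(\epsilon_k).
$$

For the converse, put $\kappa=\|I-cEE^T\|<1$, with $\kappa=0$ if $J=\emptyset$.

**Theorem 4.3** Let $X^*$ be a nondegenerate saddle point of index $\nu$. Fix $0<\theta_-\le\theta_+<1$, and suppose that $N_0\ge1$ and $(1+2\sigma)\kappa^{N_0}\le\frac12$. There are $\eta>0$ and $\bar\rho$ such that the following statements hold whenever $\rho_0\ge\bar\rho$, $\rho_0\epsilon_0\le\eta$ and (4.1) is satisfied.

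(a) If $\theta_+^\nu<\frac12$, then $\mathcal S_\eta^0$ has measure zero.

(b) If $\theta_+^\nu<\frac14$ and $\sigma\theta_+\le1$, then $\mathcal S_\eta$ has measure zero.

(c) If $J=\emptyset$, or if $R\prec0$ and $\kappa=0$, then $\mathcal S_\eta^0$ has measure zero.

**Remark 4.4** Part (a) shows that $\theta_*\ge2^{-1/\nu}$, so Theorem 4.2 needs some restriction on the ratios. For the ratio $0.9$ and the factor $\sigma=1.05$ used by Deng & Peng (2023), the conditions in (a) and (b) hold for $\nu\ge7$ and $\nu\ge14$, respectively.

### 4.2 *Local form of the subproblem*

Write $\delta=1/\rho$, $\alpha=c\delta$ and

$$
u=\operatorname{Proj}_{\mathcal T}(X-X^*),\qquad p=\mathcal A_JX,\qquad z=Z_J^*-Z_J,\qquad \lambda=z+\rho p .
$$

Let $\eta$ be small and $\rho$ large. In the region of Definition 4.1, the entries of $\rho\mathcal AX-Z$ indexed by $J$ are not clipped, and the others are clipped to those of $-Z^*$. Hence

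$$
\operatorname{grad}\psi=\operatorname{grad}\ell(X)+\operatorname{Proj}_{T_X\mathcal M}\mathcal A_J^T\lambda
=Qu+E^T\lambda+O(\|u\|^2+\|\lambda\|^2). \tag{4.2}
$$

The multiplier update is $z^+=\lambda$, and it sets the entries of $Z$ outside $J$ equal to those of $Z^*$. The residual $\mathcal AX^{k+1}-Y^{k+1}$ equals $p$ on $J$, and vanishes outside $J$ for $k\ge1$. Its additional entries at $k=0$ only make the first penalty test easier to pass.

## 5. Convergence analysis

In Sections 5.1–5.3, $X^*$ is a coupled saddle point, $h=r_1>0$, and $\gamma_i=h-r_i$.

### 5.1 *The linearized iteration*

For fixed $\rho$, put $H=Q+\rho E^TE$. A gradient step and a multiplier update linearize to

$$
u^+=u-\alpha(Hu+E^Tz),\qquad z^+=z+\rho Eu .
$$

An analytic one-parameter family of symmetric matrices has an analytic orthonormal eigenbasis (Kato, 1995, Chapter II, Section 6). Apply this to $\delta H=E^TE+\delta Q$. Since the $r_i$ are distinct, we obtain an orthonormal basis $[V_\delta,\tilde V_\delta]$ of $\mathcal T$ with

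$$
HV_\delta=V_\delta R_\delta,\qquad V_\delta=V+O(\delta),\qquad R_\delta=R+O(\delta),
$$

where $R_\delta$ is diagonal. Multiplying the eigenvalue equation by $E$ gives $EV_\delta=-\delta B_\delta^T$ with $B_\delta=B+O(\delta)$.

The remaining block $\tilde H=\tilde V_\delta^TH\tilde V_\delta$ is such that $\delta\tilde H$ has a positive definite limit, and

$$
\|I-\alpha\tilde H\|\le\kappa+O(\delta),\qquad \rho E\tilde V_\delta\tilde H^{-1}\tilde V_\delta^TE^T=I+O(\delta).
$$

Between outer iterations we describe the state by $w=(G,\pi,\tilde G)$, where

$$
G=V_\delta^T(Qu+E^Tz),\qquad \pi=\rho Eu,\qquad \tilde G=\tilde V_\delta^T(Qu+E^Tz).
$$

By nondegeneracy, $(u,z)\mapsto w$ is invertible. We call the $V_\delta$-component of a gradient its *slow part*.

A subproblem starts with gradient $V_\delta G+\tilde V_\delta\tilde G+E^T\pi$, and each step multiplies the gradient by $I-\alpha H$. Its final gradient is $V_\delta G^++\tilde V_\delta\tilde G^+$, and the displacement of $u$ is $H^{-1}$ times the change in the gradient.

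Say that an outer iteration with $j$ steps has *duration* $T=\alpha j$, and let $\bar R=-\alpha^{-1}\log(I-\alpha R_\delta)=R+O(\delta)$. If $T$ is bounded away from zero, $(I-\alpha\tilde H)^j$ is exponentially small in $\rho$. Dropping it gives the map $w^+=\mathsf M(T)w$ defined by

$$
\begin{aligned}
g&=G-\delta B_\delta\pi,\qquad G^+=e^{-T\bar R}g,\qquad \tilde G^+=0,\\
\pi^+&=B_\delta^TR_\delta^{-1}(g-G^+)+\delta K_1\pi+K_2\tilde G .
\end{aligned} \tag{5.1}
$$

Here $K_1,K_2$ are analytic in $\delta$ and independent of $T$. Thus $\mathsf M$ is analytic in $(\delta,T)$, including at $\delta=0$.

### 5.2 *One decision of the stopping test*

Fix durations $T,T'>0$ such that

$$
\frac{1-e^{-hT_2}}{e^{hT_1}-1}<\tau\qquad\text{for all }T_1,T_2\in\{T,T'\}. \tag{5.2}
$$

This holds if $e^{-hT}<\tau$ and $T'$ is close to $T$. Put $D=2T+3T'$ and

$$
\mathsf P(t,t')=\mathsf M(T')\,\mathsf M(T'-t')\,\mathsf M(T'+t')\,\mathsf M(T-t)\,\mathsf M(T+t).
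$$

The offsets $t$ and $t'$ each move one multiplier update without changing the total duration. For $\delta>0$ we round $T,T'$ down to multiples of $\alpha$. This changes the limiting coefficients below by $O(\delta)$ only.

At $\delta=0$,

$$
\mathsf P(t,t')w=\big(e^{-DR}G,\;B^TR^{-1}(e^{T'R}-I)e^{-DR}G,\;0\big),
$$

independently of $t,t'$. Analyticity therefore gives

$$
\mathsf P(t,t')-\mathsf P(0,0)=O\big(\delta(|t|+|t'|)\big). \tag{5.3}
$$

The formula at $\delta=0$ also shows that $\mathsf P(0,0)$ has simple eigenvalues $\zeta_i=e^{-Dr_i}+O(\delta)$, with analytic eigenvectors $w_i$ whose $G$-parts are $e_i+O(\delta)$. On the complementary invariant subspace $\mathcal W$ its norm is $O(\delta)$. Unit vectors in $\mathcal W$ have $G$-part $O(\delta)$.

We say that a state has *scale* $\Omega>0$ and *coordinates* $(a,\xi)$ if

$$
w=\Omega\Big((1+\alpha\delta^2a)\,w_1+\alpha\delta\sum_{i\ge2}\xi_iw_i+w_\perp\Big),\qquad w_\perp\in\mathcal W,\quad\|w_\perp\|\le\delta^{5/2}. \tag{5.4}
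$$

A *round* consists of ten outer iterations with the durations in $\mathsf P(0,0)\mathsf P(\alpha n,\alpha n')$, where $n,n'\in\mathbb Z$. It has type 1 if $n'=0$ and type 2 if $n=0$.

**Lemma 5.1** There are coefficients $b_i,b_i'$ $(i\ge1)$ and $q_i,q_i'$ $(i\ge2)$, continuous in $(T,T')$, with the following property. Fix $\bar n\in\mathbb Z$, $\vartheta\in\mathbb R$ and a bounded set of coordinates. Let $\delta$ be small, and then let $\Omega$ be small.

There are ten tolerances, proportional to $\Omega$, under which Algorithm 1 performs a round of type 1 from every state (5.4) with coordinates in that set. The penalty does not increase, and

$$
n=\begin{cases}\bar n+1&\text{if } a+\sum_{i\ge2}q_i\xi_i+o(1)>\vartheta,\\ \bar n&\text{otherwise.}\end{cases} \tag{5.5}
$$

The same holds for type 2, with $n',q_i'$ in place of $n,q_i$. In both cases the new state has scale $\zeta_1^2\Omega$, satisfies $w_\perp=O(\delta^3)$, and has coordinates

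$$
\begin{aligned}
a^+&=a+b_1n+b_1'n'-chS_{11}\big(e^{hT}n^2+e^{hT'}n'^2\big)+o(1),\\
\xi_i^+&=e^{2D\gamma_i}(\xi_i+b_in+b_i'n')+o(1).
\end{aligned} \tag{5.6}
$$

The $o(1)$ terms tend to zero uniformly as $\delta\to0$. The $l$th tolerance is $\Omega(e^{-ht_l}+O(\delta))$, where $t_l$ is the total duration of the first $l$ iterations. Finally, for $i\ge2$ and $T'=T\to0$,

$$
b_i\sim b_i'\sim\tfrac12T^2S_{i1}r_i(r_i-h),\qquad q_i\sim\tfrac32TS_{i1}. \tag{5.7}
$$

*Proof.* For fixed $\delta$, a round comprises boundedly many smooth maps fixing the origin. After division by a small $\Omega$, linearization therefore changes states, gradient norms and the scaled residuals $\rho p$ by at most $\delta^4$. The terms dropped in (5.1) are smaller still. Errors of this size affect none of the estimates below, so we use (5.1) with $\Omega=1$.

*Penalty tests.* Put $t_{-1}=-T'$ and $t_0=0$. At time $s$ during the $l$th iteration, the slow part of the gradient is

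$$
G(s)=e^{-s\bar R}G-\delta\sum_{j=0}^{l-1}e^{-(s-t_j)\bar R}B_\delta\pi_j,\qquad
\pi_j=\frac{e^{-ht_{j-1}}-e^{-ht_j}}{h}\,B^Te_1+O(\delta). \tag{5.8}
$$

Since $S_{11}\neq0$, we have $B^Te_1\ne0$. Thus (5.2) implies that all penalty tests are passed.

*Stopping times.* By (5.8), $G(s)=e^{-hs}e_1+O(\delta)$. Its norm therefore decreases at every step by an amount of exact order $\delta$. The full gradient norm is at least $\|G(s)\|$, and the two agree up to an exponentially small error near the intended end of each subproblem.

Call the run from $w_1$ with $n=n'=0$ the reference run. Let $\phi_l(j)$ be the norm of its slow gradient when its $l$th subproblem is stopped $j$ steps late, with $j$ possibly negative.

In any run under consideration, the initial $G$ differs from the reference value by $O(\delta^2)$, and $t_j,\pi_j$ differ by $O(\delta)$. By (5.8), slow gradients at equal times in the same iteration differ by $O(\delta^2)$. Hence the tolerance $\frac12(\phi_l(-1)+\phi_l(0))$ ends the $l$th iteration exactly at its reference time.

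We use this tolerance for all $l$ except $l=1$ in type 1 and $l=3$ in type 2. There we use

$$
\phi_l(\bar n)(1+\alpha\delta^2\vartheta).
$$

That subproblem ends either $\bar n$ or $\bar n+1$ steps late. The minimum $N_0$ is irrelevant, since all step counts are of order $\rho$.

*The decision.* Let $\mathsf L$ map the initial state to the slow gradient $\bar n$ steps after the reference end of the exceptional subproblem. At $\delta=0$, the vectors $\mathsf Lw_i$ are orthogonal for all durations. By analyticity,

$$
\langle\mathsf Lw_1,\mathsf Lw_i\rangle/\|\mathsf Lw_1\|^2=\delta q_i+O(\delta^2)\qquad(i\ge2),
$$

with $q_i$ independent of $\bar n$. Also $\mathsf Lw_\perp=O(\delta^{7/2})$ by the first formula in (5.8). Consequently

$$
\|\mathsf Lw\|=\phi_l(\bar n)\Big(1+\alpha\delta^2\Big(a+\sum_{i\ge2}q_i\xi_i+o(1)\Big)\Big).
$$

This proves (5.5). The same argument defines $q_i'$ for type 2.

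*The new state.* Put $t=\alpha n$ and $t'=\alpha n'$. By (5.3),

$$
\mathsf P(t,t')w=\mathsf P(0,0)w+\big(\mathsf P(t,t')-\mathsf P(0,0)\big)w_1+O(\delta^4).
$$

The $\mathcal W$-component is $O(\delta^2)$, and the final factor $\mathsf P(0,0)$ of the round reduces it to $O(\delta^3)$.

At $\delta=0$, the $w_i$-coordinate of a state is $G_i$. By (5.8), the $w_i$-coordinate of the middle term is therefore

$$
\zeta_i\Big(-\frac{\delta S_{i1}}h\big(\Phi_i(t,t')-\Phi_i(0,0)\big)+\delta^2\Psi_i\Big),\qquad
\Phi_i=\sum_{j=1}^4e^{r_it_j}\big(e^{-ht_{j-1}}-e^{-ht_j}\big).
$$

Here $\Psi_i$ is analytic and vanishes at $t=t'=0$, and

$$
(t_1,t_2,t_3,t_4)=(T+t,\;2T,\;2T+T'+t',\;2T+2T').
$$

For $i=1$,

$$
\Phi_1=2e^{hT}\cosh(ht)+2e^{hT'}\cosh(ht')-4,
$$

which has no linear term. Division by $\alpha\delta^2$ gives the first line of (5.6), with $b_1,b_1'$ the first derivatives of $\Psi_1$ in $t,t'$.

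For $i\ge2$, division by $\alpha\delta$ gives the second line. With $\chi(r)=(e^{rT}-1)/r$, differentiation of $\Phi_i$ yields

$$
b_i=S_{i1}r_ie^{-\gamma_iT}\big(\chi(r_i)-\chi(h)\big),\qquad b_i'=e^{-2\gamma_iT}b_i\quad\text{if }T'=T .
$$

*Asymptotics.* If $T'=T$, the $w_i$ are eigenvectors of $\mathsf M(T)$. By (5.1), the $\pi$-part of $w_i$ is $\chi(r_i)B^Te_i+O(\delta)$. For $j\ne i$, its component $G_j$ is

$$
\frac{\delta S_{ji}\chi(r_i)}{1-e^{(r_j-r_i)T}}+O(\delta^2).
$$

It follows that

$$
q_i=e^{\gamma_iT}S_{i1}\Big(\frac{\chi(h)}{1-e^{-\gamma_iT}}+\frac{\chi(r_i)}{1-e^{\gamma_iT}}\Big).
$$

The expansions $\chi(r)=T+\frac12rT^2+O(T^3)$ and $(1-e^{-x})^{-1}=x^{-1}+\frac12+O(x)$ now give (5.7). □

### 5.3 *Proof of Theorem 4.2*

We combine $N$ rounds into a cycle that implements (3.2). The first round measures a sign, the coordinate $a$ stores it, and the later rounds read it repeatedly.

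*Step 1: centering.* Number the rounds $0,\dots,N-1$. Let the last have type 2 and the others type 1. Write the offset selected in round $j$ as $\bar n_j+\frac12+\frac12\beta_j$, where $\beta_j=\pm1$. Its square is a constant plus $(\bar n_j+\frac12)\beta_j$. Without the $o(1)$ terms, (5.6) is thus affine in $\beta_j$.

Let $(\bar a^j,\bar\xi^j)$ solve this affine recursion with every $\beta_j$ replaced by zero, subject to $\bar a^0=0$ and $\bar\xi^N=\bar\xi^0$. Such a solution exists because $\gamma_i\ne0$ for $i\ge2$. In round $j$, take $\vartheta$ to be the value at $(\bar a^j,\bar\xi^j)$ of the linear form tested in that round.

The deviations from this solution, again denoted by $(a,\xi)$, obey

$$
a^+=a+A_j\beta_j,\qquad \xi_i^+=e^{2D\gamma_i}\big(\xi_i+\tfrac12b_i\beta_j\big),\qquad
\beta_j=\operatorname{sign}\Big(a+\sum_{i\ge2}q_i\xi_i\Big), \tag{5.9}
$$

where

$$
A_j=\tfrac12b_1-chS_{11}e^{hT}(\bar n_j+\tfrac12).
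$$

In the last round, $T,b_i,q_i$ carry primes. The integers $\bar n_j$ enter (5.9) only through $A_j$.

Suppose that $\beta_j=\varsigma_j\beta_0$ for prescribed signs $\varsigma_j$, with $\varsigma_0=1$. For a unit $U>0$, put $x=(a,q_2\xi_2,\dots,q_d\xi_d)/U$ and $\Lambda=\operatorname{diag}(\gamma_i)$. The cycle then acts by

$$
x\mapsto e^{2DN\Lambda}(x-\beta_0\tilde v),\qquad \beta_0=\operatorname{sign}(\mathbf 1^Tx), \tag{5.10}
$$

where, with $b_i'$ in the term $j=N-1$,

$$
\tilde v_1=-\frac1U\sum_{j<N}\varsigma_jA_j,\qquad
\tilde v_i=-\frac{q_i}{2U}\sum_{j<N}\varsigma_je^{-2D\gamma_ij}b_i\quad(i\ge2).
$$

*Step 2: choice of the signs.* Take $v,L,\mathcal K$ from Lemma 3.3. By (5.7), $q_ib_i/2\sim T^3\Theta_i$ with

$$
\Theta_i=\tfrac38S_{i1}^2r_i(r_i-h)\ne0\qquad(i\ge2).
$$

The functions $e^{-\gamma_is}$ are linearly independent on $[0,L]$. For a small $U_0>0$ there is therefore a continuous $\varsigma:[0,L]\to[-1,1]$ with

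$$
\Theta_i\int_0^L\varsigma(s)e^{-\gamma_is}\,ds=-U_0v_i\qquad(i\ge2).
$$

First let $T'=T$, so that $2D=10T$. Set $N=\lfloor L/(10T)\rfloor$ and $U=U_0T^2/10$. Starting with $\varsigma_0=1$, choose the signs so that all partial sums of $\varsigma_j-\varsigma(10Tj)$ lie in $[-2,2]$. This is achieved by taking $-1$ when the current sum is nonnegative and $+1$ otherwise.

Summation by parts gives $\tilde v_i\to v_i$ for $i\ge2$ as $T\to0$, and $2DN\to L$. Hence there is $T_*>0$, depending only on $R$ and $S$, such that for $T<T_*$ these errors lie strictly within the margin of Lemma 3.3, $N\ge2$, and all $q_i\ne0$. Put $\theta_*=e^{-hT_*}$.

Now fix $T$ with $e^{-hT}\in(\theta_-,\theta_+)$, together with the corresponding $N,U,\varsigma_j$. Choose $T'$ with $e^{h(T-T')}$ irrational, and so close to $T$ that the preceding properties persist, (5.2) holds, and $e^{-hT'}\in(\theta_-,\theta_+)$.

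*Step 3: storing the sign.* Let $x\in\mathcal K$ at the start of the cycle. The initial $|a|$, plus the absolute value of either $\sum q_i\xi_i$ or $\sum q_i'\xi_i$ at any round, is bounded by a constant $K$ independent of the $\bar n_j$.

Put $W_j=\sum_{l<j}\varsigma_lA_l$. Choose $\bar n_0,\dots,\bar n_{N-2}$ successively so that

$$
\varsigma_jW_j\ge K+1\qquad(1\le j\le N-1).
$$

By induction, the coordinate $a$ before round $j$ equals its initial value plus $\beta_0W_j$. This forces $\beta_j=\varsigma_j\beta_0$, with a margin of at least one in the test.

The admissible values of $W_{N-1}$ form a half-infinite arithmetic progression with difference $chS_{11}e^{hT}$. The values of $A_{N-1}$ form a full progression with difference $chS_{11}e^{hT'}$. These differences have an irrational ratio, so the attainable values of $W_N$ are dense in $\mathbb R$. We choose $\bar n_{N-2}$ and $\bar n_{N-1}$ so that $\tilde v_1$ is also within the margin of Lemma 3.3. Then (5.10) maps $\mathcal K$ into its interior.

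*Step 4: return to Algorithm 1.* All choices so far are independent of $\rho$. Apply Lemma 5.1 to the $N$ rounds, with $\delta$ small. The $o(1)$ errors leave $\beta_0\mathbf 1^Tx\ge-\frac18$, do not alter the later decisions, and stay within the margin of Lemma 3.3.

At the end of the cycle, replace the scale $\zeta_1^{2N}\Omega$ by

$$
\Omega^+=\zeta_1^{2N}(1+\alpha\delta^2\bar a^N)\,\Omega<\Omega .
$$

This removes the drift $\bar a^N$ and otherwise changes the coordinates by $o(1)$. Thus every state of scale $\Omega$ with $x\in\mathcal K$ is taken to a state of scale $\Omega^+$ with $x\in\mathcal K$. These states form a set with nonempty interior.

Repeat the cycle indefinitely. The tolerances are proportional to the scale, so their ratios have period $10N$ and do not depend on $\epsilon_0$. Each ratio is $e^{-hT}+O(\delta)$ or $e^{-hT'}+O(\delta)$, and hence (4.1) holds.

The penalty never increases, and $(u,z)=O(\epsilon_k)$ throughout iteration $k$. For small $\epsilon_0$, and for the entries of $Z^0$ outside $J$ close to those of $Z^*$, the runs are therefore $\eta$-local. This proves the theorem. □

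### 5.4 *Proof of Theorem 4.3*

Let $r=\min_i|r_i|$ and $y=V^T(X-X^*)$. Split $y=(y_+,y_-)$ according to the signs of the $r_i$. The pair $(p,y)$ is a chart of $\mathcal M$ near $X^*$, and $p=\delta(\lambda-z)$. We may therefore use the state $\mathbf x=(y,\lambda,z)$.

Write $\mathcal E$ for any function of $\mathbf x$ that vanishes at zero and has derivative $O(\delta+\|\mathbf x\|)$. By (3.1) and (4.2),

$$
\operatorname{grad}\psi=E^T(\lambda+B^Ty)+VRy+\mathcal E. \tag{5.11}
$$

Since $X^+=X-\alpha\operatorname{grad}\psi+\alpha^2\mathcal E$, a gradient step is

$$
y^+=(I-\alpha R)y+\delta\mathcal E,\qquad
\lambda^+=(I-cEE^T)\lambda-cEE^TB^Ty+\mathcal E. \tag{5.12}
$$

The multiplier and penalty updates leave $y$ unchanged and give

$$
z^+=\lambda,\qquad \lambda^+=\lambda+(\rho_{k+1}/\rho_k)(\lambda-z). \tag{5.13}
$$

In all three parts of the theorem, the runs under consideration satisfy $\epsilon_k\le\eta\delta_k$, where $\delta_k=1/\rho_k$. We will choose a small $\omega\in(0,1)$, and then take $\delta_0+\eta$ small relative to $\omega$. Constants $C$ do not depend on $\omega,\eta,\rho_0$ or $\epsilon_0$.

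*Step 1: bounds on a local run.* Let $m_k=\|y\|+\|z\|$ at the start of iteration $k$. The linear part of (5.11) is invertible in $(y,\lambda)$. The stopping test therefore gives

$$
m_{k+1}\le C\epsilon_k+C(\delta_0+\eta)(m_k+m_{k+1}).
$$

It follows that $m_{k+1}\le C\epsilon_k+\frac12\theta_-m_k$. By (4.1), there is $k_0\ge1$, common to all local runs, such that $m_k\le C\epsilon_k$ for $k\ge k_0-1$.

Let $k\ge k_0$, and let $M$ be the maximum of $\|\mathbf x\|$ during iteration $k$. By (5.13), initially $\lambda=O(\epsilon_k)$. Sum (5.12) forward from the start for $y_+$, backward from the end for $y_-$, and then forward for $\lambda$. This gives $M\le C\epsilon_k+C(\delta_0+\eta)M$, and hence $M\le C\epsilon_k$.

In particular, $\|\mathcal E\|\le C\delta_k\epsilon_k$, so that

$$
\|y_-^+\|\ge(1+cr\delta_k)\|y_-\|-C\delta_k^2\epsilon_k .
$$

The sequence $\delta_k\epsilon_k$ is nonincreasing. If $\|y_-\|$ ever exceeded $C\delta_k\epsilon_k/(cr)$, it would never decrease again, contradicting $\mathbf x\to0$. Thus, throughout iteration $k\ge k_0$,

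$$
\|\mathbf x\|\le C\epsilon_k,\qquad \|y_-\|\le C\delta_k\epsilon_k. \tag{5.14}
$$

*Step 2: comparison of two runs.* Take two local runs whose initial pairs differ only in $y_-$. Compare them as long as they perform the same sequence of steps and updates with the same penalties. Write $\Delta$ for differences, and put $\Delta_-=\|\Delta y_-\|$ and $K=2(2\|B\|+1)/(1-\kappa)$.

We claim that $\Delta_-$ is nondecreasing and

$$
\|\Delta y_+\|\le\omega\Delta_-,\qquad \|\Delta z\|\le K\Delta_-,\qquad \|\Delta\lambda\|\le(2+2\sigma)K\Delta_-, \tag{5.15}
$$

with $\|\Delta\lambda\|\le(1+2\sigma)K\Delta_-$ at the start of each subproblem.

These bounds hold initially. They imply

$$
\|\Delta\mathcal E\|\le C(\delta_0+\eta)\Delta_-\le\min\{1,\omega cr\}\Delta_- .
$$

By (5.12), a step therefore does not decrease $\Delta_-$ and preserves the first bound in (5.15). It also gives $\|\Delta\lambda^+\|\le\kappa\|\Delta\lambda\|+(2\|B\|+1)\Delta_-$. After $j$ steps of a subproblem,

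$$
\|\Delta\lambda\|\le\big((1+2\sigma)\kappa^j+\tfrac12\big)K\Delta_- .
$$

For $j\ge N_0$ this is at most $K\Delta_-$. Applying (5.13) completes the induction.

*Step 3: the step counts differ by at most one.* Suppose that the two runs have made the same decisions before iteration $k\ge k_0$. Write $\delta=\delta_k$ and $\epsilon=\epsilon_k$. Suppose that the first run stops after $j$ steps and the second continues.

Let $\Gamma=Qu+E^T\lambda$, which also has the form (5.11). By (4.2), (5.14) and $\epsilon\le\eta\delta$,

$$
\operatorname{grad}\psi=\Gamma+O(\eta\delta\epsilon),\qquad
\Gamma^+=(I-cE^TE-\alpha Q)\Gamma+O(\eta\delta\epsilon). \tag{5.16}
$$

Split $\Gamma=\Gamma_0+\Gamma_++\Gamma_-$ orthogonally along the range of $E^T$ and the positive and negative eigenspaces of the reduced Hessian. By (5.11), (5.14) and (5.15), after $j$ steps

$$
\|\Gamma_-\|+\|\Delta\Gamma\|\le C\delta\epsilon,\qquad \|\Delta\Gamma_+\|\le C\omega\delta\epsilon .
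$$

Let $\Gamma$ refer to the first run after $j$ steps, and $\hat\Gamma$ to the second after $j+1$ steps. Then (5.16) gives

$$
\begin{aligned}
\|\hat\Gamma_0\|&\le\kappa\|\Gamma_0\|+C\delta\epsilon,\qquad \|\hat\Gamma_-\|\le C\delta\epsilon,\\
\|\hat\Gamma_+\|&\le(1-cr\delta)\|\Gamma_+\|+C\delta\|\Gamma_0\|+C\omega\delta\epsilon .
\end{aligned}
$$

Square and add these bounds, using $C\delta\epsilon\|\Gamma_0\|\le\frac{1-\kappa^2}2\|\Gamma_0\|^2+C'\delta^2\epsilon^2$. We obtain

$$
\|\hat\Gamma\|^2\le(1-cr\delta)\|\Gamma\|^2+C\omega\delta\epsilon^2 .
$$

The first run has stopped, so $\|\Gamma\|\le(1+C\omega\delta)\epsilon$. The squared gradient norm of the second run after $j+1$ steps is thus at most $(1-cr\delta+C\omega\delta)\epsilon^2$. Choosing $\omega<cr/C$ forces it to stop there.

*Step 4: counting.* Fix all initial coordinates except $y_-\in\mathbb R^\nu$. Group the local runs according to their step counts and penalty decisions in the first $k_0$ iterations. There are countably many groups.

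By Step 3, each later iteration splits a class of runs with a common history into at most two classes if the penalty is constant, and into at most four otherwise. By Step 2 and (5.14), the initial values of $y_-$ in one class after $k$ iterations form a set of diameter at most $C\epsilon_0\theta_+^k$.

Each group therefore has outer measure $O((2\theta_+^\nu)^k)$ in case (a) and $O((4\theta_+^\nu)^k)$ in case (b). These bounds tend to zero. The sets $\mathcal S_\eta$ and $\mathcal S_\eta^0$ are Borel, so Fubini's theorem proves (a) and (b).

For (c), suppose first that $J=\emptyset$. The updates then leave the state unchanged, and Step 2 applies at equal total step counts. Since both runs converge, each slice contains at most one point.

If $R\prec0$ and $\kappa=0$, then (5.14) and (5.16) give $\operatorname{grad}\psi=O(\delta_k\epsilon_k)$ after every step of iteration $k\ge k_0$. All these iterations have exactly $N_0$ steps. No group splits, so each contains at most one point. Fubini's theorem completes the proof. □

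## 6. Application to SPCA

With one component, the two test models of Deng & Peng (2023) take the form

$$
\min_{\|x\|=1}\;\tfrac12x^T\Sigma x+\mu\|x\|_1 \tag{6.1}
$$

with $\Sigma$ symmetric. Adding a multiple of the identity to $\Sigma$ does not change the iteration, so every $\Sigma$ is equivalent to an SPCA instance. Here $\mathcal A=I$ and $EE^T=I$. The choice $c=1$ gives $\kappa=0$, and Theorem 4.3 applies with $N_0=1$.

**Proposition 6.1** Fix $\mu>0$. For almost every $\Sigma$, all KKT points of (6.1) are nondegenerate, and every saddle point with $J\ne\emptyset$ and $r_1>0$ is coupled.

*Proof.* Fix a support $I$, its complement $J$, and a sign vector $s$ on $I$. Consider the pairs $(\Sigma_{II},x)$ with $x\in\mathbb R^I$ such that

$$
\|x\|=1,\qquad \operatorname{sign}x=s,\qquad \operatorname{Proj}_{x^\perp}(\Sigma_{II}x+\mu s)=0 .
$$

For fixed $x$, the last equation fixes the off-diagonal block of $\Sigma_{II}$ in the decomposition $\mathbb Rx\oplus x^\perp$ and leaves both diagonal blocks free. The pairs therefore form a manifold with the same dimension as the space of matrices $\Sigma_{II}$.

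For fixed $x$, the reduced Hessian, viewed as an operator on $x^\perp$, is an affine surjective function of the free blocks. The pairs at which it is singular or has a repeated eigenvalue thus form a null subset of the manifold. The projection of this subset to the matrices $\Sigma_{II}$ is also null.

For any other $\Sigma_{II}$, the points $x$ are isolated and hence countable. At each of them,

$$
Z_J^*=\Sigma_{JI}x,\qquad S_{i1}=\langle\Sigma_{JI}Ve_i,\Sigma_{JI}Ve_1\rangle ,
$$

where $Ve_i$ is regarded as a vector in $\mathbb R^I$. If $J\ne\emptyset$, then $(Z_j^*)^2-\mu^2$ and $S_{i1}$ are nonzero polynomials in $\Sigma_{JI}$, so they vanish only on null sets. Fubini's theorem and a finite union over $(I,s)$ finish the proof. □

Say that a saddle point *can trap* the method if there are $\tau,\sigma$ and $0<\theta_-\le\theta_+<1$ with the following property. For all large $\rho_0$ and every $\eta>0$, some tolerance sequence satisfying (4.1) and $\rho_0\epsilon_0\le\eta$ gives $\mathcal S_\eta^0$ positive measure.

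**Corollary 6.2** Fix $\mu>0$ and let $c=1$, $N_0=1$. For almost every $\Sigma$, a saddle point of (6.1) can trap the method if and only if it has a zero entry and its reduced Hessian has a positive eigenvalue.

*Proof.* Sufficiency follows from Proposition 6.1 and Theorem 4.2. Necessity follows from Theorem 4.3(c). □

**Remark 6.3** Coupled saddle points of every index occur on open sets of data. Let $x^*$ have equal positive entries on a support $I$ and zeros elsewhere. Given any symmetric operator $Q$ on $(x^*)^\perp$, define $\Sigma x^*=0$ and $\Sigma u=Qu+\mu\sqrt{|I|}\,u$ for $u\perp x^*$. Then $x^*$ is a KKT point with $Z_J^*=0$ and Hessian $Q$. The conditions of Definition 3.2 persist under small changes of $\Sigma$ by the implicit function theorem.

## 7. Conclusions

The KKT guarantee for the MIALM cannot be strengthened to exclude any coupled saddle point while allowing arbitrary admissible parameters. With a gradient subproblem solver, each such point attracts an open set of initial pairs at all sufficiently large penalties, under suitable slowly decreasing tolerances and with $\tau$ close to one. Under the assumptions of Theorem 4.3, a faster decrease removes this local attraction.

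The attracting sets are thin, and the tolerance sequence depends on the saddle point and the penalty. We do not claim that the phenomenon is frequent in practice. The avoidance theorem is local, and neither theorem covers Barzilai–Borwein steps. The exact threshold between $2^{-1/\nu}$ and $\theta_*$ remains open.
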